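\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator\OPT{OPT}
\DeclareMathOperator\ALG{ALG}
\DeclareMathOperator\LQD{LQD}
\DeclareMathOperator\Var{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Tight $\sqrt2$ Bound for Large Shared Memory Switches\\ with Unsynchronized Stationary Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the shared memory switch with uniform packets. No deterministic online algorithm for it is better than $\sqrt2$-competitive, and the Longest Queue Drop (LQD) policy is known to do worse than $\sqrt2$ on inputs that activate many queues simultaneously. We show that $\sqrt2$ is the exact answer for large switches without such synchronization. Let the traffic be stationary, with pairwise independent and otherwise arbitrary arrival processes at the output ports. If the optimal throughput per slot and the ratio of the buffer size to this throughput both tend to infinity, then the clairvoyant optimum has at most $\sqrt2+o(1)$ times the expected throughput of LQD. No online algorithm has a better guarantee, even if it is randomized and knows the distribution. When the optimum has $\rho$ times as much memory, the tight constant is $\sqrt{1+\rho}$. Under the same assumptions, this constant is also achieved without push-out. The main step is a stability argument for the level at which LQD drops packets; it needs no Markov or mixing assumption.
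\end{abstract}

\section{Introduction}\label{sec:intro}

In a shared memory switch, $N$ output queues store their packets in one buffer of size $B$, and every nonempty queue sends one packet per time slot. When memory runs out, a buffer management policy chooses which packets to lose. Competitive analysis measures the cost of making this choice online, by comparing the policy with a clairvoyant algorithm on the same input.

The standard policy is Longest Queue Drop (LQD)~\cite{WCH91}, which pushes packets out of a longest queue. Its competitive ratio was placed between $\sqrt2$ and $2$ in~\cite{HKM01,AKM08}, and finding it became a well-known problem~\cite{G10}. Bochkov, Davydow, Gaevoy, and Nikolenko~\cite{BDGN19} extended the lower bound of $\sqrt2$ to all deterministic online algorithms, using an input that stays in a steady state. They also showed that LQD is worse than $\sqrt2$-competitive, using an input of a different kind, where large batches of queues start in the same slot.

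These two results raise a question. Is $\sqrt2$ only the value of one convenient example, or is it the full cost of not knowing the future of each queue, with any further loss caused by coordination between queues? In this work we show that for large switches the second answer is correct.

We let the adversary choose any stationary arrival process for each port. The processes may differ from port to port, and may be periodic, heavy-tailed, or long-range dependent. The restriction is that each port depends on at most $k$ ports, counting itself. For example, the adversary may write down any periodic input, after which the stream of each port is delayed by an independent uniformly random offset; here $k=1$. Let $n$ be the optimal expected throughput per slot. As $n/k\to\infty$ and $B/n\to\infty$, we prove the following about long-run expected throughput.
\begin{itemize}
\item LQD is within a factor $\sqrt2+o(1)$ of the clairvoyant optimum, for every tie-breaking rule (Theorem~\ref{thm:lqd}).
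\item The same factor is achieved without push-out, both by a static threshold suited to the traffic and by a randomized policy that does not know the distribution (Theorem~\ref{thm:tail}).
\item No online algorithm guarantees a smaller factor, even if it is randomized and knows the distribution (Theorem~\ref{thm:lower}).
\end{itemize}
The bounds are uniform over the traffic. They remain tight, with $\sqrt{1+\rho}$ in place of $\sqrt2$, when the clairvoyant algorithm has a buffer of size $\rho B$ for a fixed $\rho>0$. This determines how memory can be traded for knowledge of the future in this regime. We do not determine the ratio of LQD against an unrestricted adversary.

It is fairly easy to prove the upper bound if LQD cuts its queues at a nearly constant level. The difficulty is that this level is part of a feedback loop with delay: a high level admits packets that force a low level later. Thus LQD might synchronize the queues by itself and oscillate forever, even though its input is steady. We compare LQD with all static thresholds at once and show that, in the limit, a harmful oscillation would need uncountably many periods, which is impossible.

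The paper is organized as follows. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the model. Section~\ref{sec:const} treats a nearly constant drop level, and Section~\ref{sec:thr} studies static thresholds. The bound for LQD is proved in Section~\ref{sec:lqd}, the bound without push-out in Section~\ref{sec:tail}, and the matching lower bound in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists open questions.

\section{Related work}\label{sec:related}

Against an unrestricted adversary, the lower bound for LQD was raised to $1.445$ in~\cite{BDGN19} and to $1.469$ by Davydow and Nikolenko~\cite{DN26}. Both constructions use synchronized batches of queues. Antoniadis, Englert, Matsakis, and Vesel\'y~\cite{AEMV} gave the first constant upper bound below $2$. After a correction and an improvement in~\cite{DN26}, the revised version of their paper proves $1.6748$. Without push-out, Kesselman and Mansour~\cite{KM04} showed that every deterministic policy has ratio $\Omega(\log N/\log\log N)$.

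Stochastic studies of buffer sharing have mostly assumed Poisson arrivals. Irland~\cite{I78} and Kamoun and Kleinrock~\cite{KK80} analyzed static thresholds. Cidon, Georgiadis, Gu\'erin, and Khamisy~\cite{CGGK95} proved that dropping from the longest queue is the best online policy in a symmetric Markovian switch. These works compare online policies with one another. Spencer, Sudan, and Xu~\cite{SSX14} compare online and clairvoyant admission control for one Markovian queue. Limits with many sources coupled through a buffer have been studied for TCP, for instance in~\cite{MR06}.

Our closest predecessor is~\cite{BDGN19}. The input of Section~\ref{sec:lower} is a memoryless version of the $\sqrt2$ instance of~\cite{AKM08,BDGN19}. The marginal packets of Section~\ref{sec:marginal} were suggested by the packet intervals that define the optimal offline algorithm \textsc{LateQD} in~\cite{BDGN19}. Counting the extra transmissions of the optimum after the last drop from a queue, as in Section~\ref{sec:const}, follows~\cite{AKM08,AEMV}. We also use the construction of stationary queues due to Loynes~\cite{L62}. Comparison in $L^1$ with all constant levels is modeled on Kruzhkov's method for conservation laws~\cite{K70}.

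\section{Model description}\label{sec:model}

\subsection{Basic model}

In slot $t$, port $q\in\{1,\ldots,N\}$ receives $A_q(t)$ packets. The algorithm then discards packets, and every nonempty queue transmits one. We describe a run by the queue lengths just before transmission. A \emph{schedule} is a family of integers $x_q(t)$ such that
$$0\le x_q(t)\le x^\circ_q(t),\qquad\text{where}\quad x^\circ_q(t)=(x_q(t-1)-1)^++A_q(t).$$
Queue $q$ \emph{transmits} in slot $t$ if $x_q(t)\ge1$, and \emph{drops} if $x_q(t)<x_q^\circ(t)$. A capital letter denotes total occupancy, as in $X(t)=\sum_qx_q(t)$. The schedule \emph{fits} in memory $S$ if $X(t)\le S$ for all $t$. An online algorithm produces a schedule that fits in $B$, choosing $x(t)$ from the arrivals up to slot $t$ and its own random bits.

LQD starts from $x^\circ(t)$ and removes packets one at a time from a longest queue until at most $B$ remain. Ties may be broken in any way.

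\subsection{Unsynchronized traffic}

Throughout, $(A(t))_{t\in\Z}$ is a stationary random sequence, and algorithms start with $x(0)=0$. The \emph{throughput} of an algorithm, denoted by its name, is the lower limit as $m\to\infty$ of its expected number of transmissions in slots $1,\ldots,m$, divided by $m$. We write $\OPT_S$ for the same quantity when, for every $m$ and every realization of the input, the best schedule that fits in $S$ is used. Here the limit exists, because the expected optimum over $m$ slots plus $S$ is subadditive in $m$.

Fix $\rho>0$ and put
$$c=\sqrt{1+\rho},\qquad n=\OPT_B .$$
We compare online algorithms with $\OPT_{\rho B}$. The usual setting is $\rho=1$.

\begin{definition}
The traffic has \emph{synchronization at most $k$}, where $k\ge1$, if for every port $q$ the sequence $A_q$ is independent of the sequence $A_{q'}$ for all but at most $k$ ports $q'$. A switch with such traffic is a \emph{$K$-large system} if $n\ge Kk$ and $B\ge Kn$.
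\end{definition}

So in a large system many ports are busy on average, and the buffer holds the output of many slots. Since $n\le N$, the second condition follows from $B\ge KN$.

In Sections~\ref{sec:thr}--\ref{sec:tail}, asymptotic notation refers to an arbitrary sequence of $K$-large systems with $K\to\infty$. The natural unit of both time and queue length is $H=\lceil B/n\rceil$. We have $H\to\infty$, $nH\sim B$, and $kH=o(B)$. We fix an integer $C\ge1$ and put $a=CH$. Implied constants may depend on $C$ and other fixed parameters.

Independence enters the upper bounds through one estimate. Let $Y=\sum_qY_q$, where $Y_q$ is a function of $A_q$ and $0\le Y_q\le y$. The covariance of $Y_q$ and $Y_{q'}$ is at most $y\,\E Y_q$, so
\begin{equation}\label{eq:var}
\Var Y\le ky\,\E Y .
\end{equation}
In particular, $\Var Y=o(B^2)$ whenever $y=O(H)$ and $\E Y=O(B)$.

\section{Upper bound for a nearly constant drop level}\label{sec:const}

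The constant $c$ comes from the following deterministic lemma.

\begin{lemma}\label{lem:const}
Let $2\le b\le b'$ be integers. Let $z$ and $o$ be schedules for the same arrivals in slots $1,\ldots,m$, with arbitrary states at time $0$. Suppose that $o$ fits in $\rho B$ at times $0,\ldots,m$, and that
$$\min\{z_q^\circ(t),b\}\le z_q(t)\le b'\qquad\text{for all $q$ and }1\le t\le m.$$
If $z$ makes $W$ transmissions and $o$ makes $V$, then
\begin{align}
V&\le W+\rho B+\frac{\rho Bm}{2b},\label{eq:high}\\
V&\le W+\rho B+\frac{c-1}{b-1}\Bigl(b'W+\sum_{t=1}^m\bigl(B-Z(t)\bigr)\Bigr).\label{eq:const}
\end{align}
\end{lemma}

\begin{proof}
Fix a port $q$. Call a slot \emph{extra} if $o_q$ transmits and $z_q$ does not. Let $D(t)=(o_q(t)-z_q(t))^+$. Unless $z_q$ drops in slot $t+1$, we have $D(t+1)\le D(t)$, with strict inequality if $t$ is extra. Also $D\ge1$ in every extra slot. Hence at most $o_q(0)$ extra slots precede the first drop of $z_q$. Over all ports there are at most $\rho B$ such slots.

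A \emph{lossy run} is a maximal interval of slots in which $z_q$ transmits, provided that it contains a drop and ends before $m$. Let $s$ be the last drop of a lossy run, and let $\gamma$ be the number of extra slots between $s$ and the next drop (or the end). Every remaining extra slot is counted by exactly one lossy run.

Since $z_q(s)\ge b$, the run contains the slots $s,\ldots,s+b-1$, in which $z_q$ is at least $b,\ldots,1$. If $\gamma\ge1$, then $D\ge\gamma$ in these slots, and $o_q$ is at least $\gamma,\ldots,1$ in the $\gamma$ extra slots. The sum of $o_q$ over these $b+\gamma$ slots is therefore at least $(b+\gamma)^2/2$. Different runs of a port use disjoint slots. Numbering the lossy runs of all ports by $i=1,\ldots,\kappa$, we get
\begin{equation}\label{eq:runs}
V-W\le\rho B+\sum_i\gamma_i,\qquad \sum_{i:\gamma_i\ge1}\frac{(b+\gamma_i)^2}2\le\rho Bm .
\end{equation}
Now \eqref{eq:high} follows from $(b+\gamma)^2\ge4b\gamma$.

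For \eqref{eq:const}, the inequality of arithmetic and geometric means gives
$$\gamma\le\frac{(b+\gamma)^2}{2(c+1)b}+\frac{(c-1)b}2 .$$
Since $\rho=(c-1)(c+1)$, it follows from \eqref{eq:runs} that $\sum_i\gamma_i\le(c-1)(Bm/b+\kappa b/2)$. In the last $b$ slots of a lossy run, $z_q$ is at most $b,\ldots,1$, because it empties with no drop after $s$. Therefore $\sum_tZ(t)\le b'W-\kappa b(b-1)/2$. Substituting this bound on $\kappa$ proves \eqref{eq:const}.
\end{proof}

If $b$ is large, $b'/b$ is close to $1$, and the buffer is nearly full, then \eqref{eq:const} bounds $V$ by about $cW+\rho B$.

\section{Threshold queues}\label{sec:thr}

\subsection{Basic properties}

For an integer $b\ge0$, the \emph{threshold queues} ignore the shared buffer and obey
$$x^b_q(t)=\min\bigl\{b,\ (x_q^b(t-1)-1)^++A_q(t)\bigr\}.$$
If they start empty at time $-m$, then $x_q^b(t)$ is nondecreasing in $m$, and hence eventually constant. From now on $x^b$ denotes this limit. It is stationary, and $x^b_q$ is a function of $A_q$. By induction,
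\begin{equation}\label{eq:nested}
x_q^b(t)\le x_q^{b+1}(t)\le x_q^b(t)+1 .
\end{equation}
Let $T(b)$ be the expected number of ports at which $x^b$ transmits in one slot. By stationarity, it is also the expected number of packets that $x^b$ accepts in one slot. Let $M(b)=\E X^b(0)$, so that $M(b)\le bT(b)$.

\begin{lemma}\label{lem:thr}
\begin{enumerate}[(i)]
\item The function $T$ is nondecreasing and concave, and $T(0)=0$.
\item For all sufficiently large $K$, we have $T(a)\le10Cn$.
\item The variable $\sigma=\max\{|X^b(t)-M(b)|:0\le b\le a,\ 0\le t\le H\}$ satisfies $\E\sigma=o(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For one queue started empty, let $U(t)$ count transmissions before slot $t$, and let $S(t)$ count packets accepted up to and including slot $t$. Then
$$S(t)=\min\{S(t-1)+A_q(t),\,U(t)+b\},\qquad U(t+1)=\min\{U(t)+1,\,S(t)\}.$$
By induction both are nondecreasing and concave in $b$. Take expectations, divide by $t$, let $t\to\infty$, and sum over the ports.

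(ii) Let $b=\lfloor H/3\rfloor$, and suppose that $bT(b)\ge B$. Divide time into blocks of $b$ slots. The number $Y$ of packets that $x^b$ accepts in a block has mean $bT(b)$, and each port contributes at most $2b$. By \eqref{eq:var}, $\Pr(Y<B/2)\le8kb/B=o(1)$.

Consider the schedule that accepts only the first $\lfloor B/2\rfloor$ of these packets in each block. Its queues have length at most $b$, so in FIFO order every packet leaves within $b$ slots. It holds packets of at most two blocks and thus fits in $B$. Its throughput is at least $(1-o(1))B/(2b)=(3/2-o(1))n$, which contradicts the definition of $n$. Hence eventually $bT(b)<B$, and concavity gives $T(a)\le aT(b)/b\le(9+o(1))Cn$.

(iii) Fix $\theta>0$, and cover the ranges of $b$ and $t$ by grids with $O(1/\theta)$ points and mesh at most $\theta H$. Let $Y_i$ count the transmissions of $x^a$ between consecutive grid times, that is, in $[t_i,t_{i+1})$. Threshold queues shrink only by transmitting, so for $b\le a$ and $t_i\le t\le t_{i+1}$,
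$$X^b(t_i)-Y_i\le X^b(t)\le X^b(t_{i+1})+Y_i .$$
Here $\E Y_i=O(\theta B)$. Moreover, $X^b(t)$ is nondecreasing in $b$, and $M(b+1)-M(b)\le T(a)$ for $b<a$ by \eqref{eq:nested}. So $M$ changes by $O(\theta B)$ between consecutive grid levels. By \eqref{eq:var}, each $Y_i$ and each grid value of $X^b(t)$ has standard deviation $o(B)$. Thus $\E\sigma\le O(\theta B)+o(B)$, where the constant in $O(\cdot)$ does not depend on $\theta$. Let $\theta\to0$.
\end{proof}

\subsection{Marginal packets}\label{sec:marginal}

Raising the threshold by one lets a queue carry an additional packet from time to time. We record those that lead to an additional transmission.

\begin{definition}
Let $0\le b<a$. A \emph{marginal packet of height $b$} \emph{ends} at port $q$ in slot $e$ if $x_q^b(e)=0$ and $x_q^{b+1}(e)=1$. It \emph{starts} in the last slot $s\le e$ with $x_q^{b+1}(s)=b+1$, and its \emph{lifetime} is $e-s$.
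\end{definition}

The start exists. Indeed, run both queues from empty, beginning so early that their values in slot $e$ are final. They can first differ only when the longer one has $b+1$ packets, and then so does its stationary version. Likewise, if the stationary queues differ in a slot $t\in(s,e]$, then they differ in slot $t-1$. Hence
\begin{equation}\label{eq:life}
x^{b+1}_q=x_q^b+1\ \text{on }[s,e],\qquad x_q^b(s)=b,\qquad x_q^b<b\ \text{on }(s,e].
\end{equation}
Every transmission of $x^a$ is the end of exactly one marginal packet, and conversely. Let $r(b,\ell)$ be the expected number of marginal packets of height $b$ and lifetime $\ell$ that end in a given slot.

\begin{lemma}\label{lem:marginal}
We have $\sum_\ell r(b,\ell)=T(b+1)-T(b)$, and $r(b,\ell)=0$ for $\ell<b$. Moreover,
$$(\ell+1)\sum_br(b,\ell)\le T(a)\quad\text{for every }\ell,\qquad\sum_{b,\ell}(\ell+1)\,r(b,\ell)\le aT(a).$$
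\end{lemma}

\begin{proof}
The first two claims follow from the definition and \eqref{eq:life}. Consider two marginal packets at one port, with heights $b\le b'$ and intervals $[s,e]$ and $[s',e']$.

If $b=b'$ and $e<e'$, then both queues are empty after the transmission in slot $e$. They differ again only after the longer one fills up, so the intervals are disjoint.

If $b<b'$, then \eqref{eq:nested} gives $x_q^{b+1}(s')=b+1$ and $x_q^{b+1}(e')=0$. Thus $s'\notin(s,e]$ and $e'\notin[s,e]$. If the intervals meet, it follows that $s'\le s$ and $e<e'$.

So the marginal packets at one port whose intervals contain slot $0$ have distinct heights and distinct lifetimes. There are none unless $x_q^a(0)\ge1$. By stationarity, the expected number of such packets with given $b$ and $\ell$, over all ports, is $(\ell+1)r(b,\ell)$. Both inequalities follow.
\end{proof}

The first inequality says that lifetimes cannot concentrate near any one positive multiple of $H$, even for periodic traffic. This is what will exclude oscillation.

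\section{Upper bound for LQD}\label{sec:lqd}

\begin{theorem}\label{thm:lqd}
For all $\rho,\eps>0$ there is a $K$ such that in every $K$-large system, and for every tie-breaking rule,
$$\OPT_{\rho B}\le\bigl(\sqrt{1+\rho}+\eps\bigr)\LQD .$$
\end{theorem}

We first pass to stationary schedules. Fix a system, and take horizons $m$ along which the lower limit defining $\LQD$ is attained. View the arrivals, the run of LQD, and an optimal schedule for memory $\rho B$ and horizon $m$ from a uniformly random slot in $\{1,\ldots,m\}$. Queue lengths are bounded and arrivals are stationary, so a subsequence converges in law to a stationary process $(A,x,o)$ indexed by $\Z$. The arrivals keep their law, every step of $x$ is a valid step of LQD, and $o$ is a schedule that fits in $\rho B$. The expected numbers of transmissions of $x$ and $o$ in one slot are $\LQD$ and $\OPT_{\rho B}$. We use this process for the rest of the section.

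\subsection{The effective level}

Let $h(t)=\max_qx_q(t)$ if LQD drops a packet in slot $t$, and $h(t)=\infty$ otherwise. If $h(t)$ is finite, then $X(t)=B$. A queue that drops was longest when it last lost a packet, so
\begin{equation}\label{eq:h}
\min\{x_q^\circ(t),h(t)-1\}\le x_q(t)\le h(t).
\end{equation}
The level $h$ can be very irregular. We smooth it by discarding in advance packets that would be pushed out later. Define the \emph{effective level} and the \emph{trimmed queues} by
$$g(t)=\inf_{t'\ge t}\bigl(h(t')+t'-t\bigr),\qquad z_q(t)=\min\{x_q(t),g(t)\}.$$
Then $g\ge1$ and $g(t)=\min\{h(t),g(t+1)+1\}$. In particular, $g$ falls by at most one per slot.

\begin{lemma}\label{lem:level}
\begin{enumerate}[(i)]
\item The family $z$ is a schedule that fits in $B$, has the same transmissions as $x$, and satisfies $\min\{z_q^\circ(t),g(t)-1\}\le z_q(t)\le g(t)$.
\item If $g(t)$ is finite and $g(t+1)\ge g(t)$, then $Z(t)=B$.
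\item For every integer $m\ge1$, we have $\Pr(g(0)\le m)\le2mn/B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We check that $z_q(t)\le z_q^\circ(t)$. This is clear if $z_q(t-1)=x_q(t-1)$. Otherwise $h(t-1)>g(t-1)$, so $z_q(t-1)=g(t-1)=g(t)+1$ and $z_q^\circ(t)\ge g(t)$. The other claims follow from \eqref{eq:h}, $z\le x$, and $1\le g\le h$.

(ii) In this case $g(t)=h(t)$, so $Z(t)=X(t)=B$.

(iii) Suppose that $g(0)\le m$, and let $t\ge0$ attain the infimum defining $g(0)$. Then $g(t)=h(t)$, $Z(t)=B$, and $t+g(t)\le m$. By (i) and induction, $z_q(t+i)\ge z_q(t)-1-i$. So every queue with $z_q(t)\ge1$ transmits at least $\max\{1,z_q(t)-1\}\ge z_q(t)/2$ times in slots $0,\ldots,m-1$. The total is at least $B/2$, while the expected number of transmissions in these slots is at most $mn$. Apply Markov's inequality.
\end{proof}

\subsection{Comparison with all thresholds}

Call a marginal packet that ends at port $q$ in slot $e$ \emph{lost} if $z_q(e)=0$. Write $\bar g=\min\{g,a\}$. The next lemma says that a low level at the start of a marginal packet causes its loss, and that a loss almost always comes with a low level at the end.

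\begin{lemma}\label{lem:lost}
\begin{enumerate}[(i)]
\item A marginal packet with height $b$ and start $s$ is lost if $g(s)\le b$.
\item The sum of $(\bar g(0)-b)^+$ over the lost marginal packets that end in slot $0$, where $b$ is the height of the packet, has expectation $o(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:life}, $z_q(s)\le b=x_q^b(s)$, and $x_q^b$ does not drop in $(s,e]$. Hence $z_q(e)\le x_q^b(e)=0$.

(ii) Fix a threshold $d\in\{1,\ldots,a\}$. Call slot $t$ \emph{high} if $g(t)>d$, and \emph{low} otherwise. Let $R_d(t)$ count the ports at which $x^d$ transmits and $z$ does not, and let
$$P(t)=\sum_q\bigl(x_q^d(t)-z_q(t)\bigr)^+,\qquad Q(t)=\sum_q\bigl(z_q(t)-x_q^d(t)\bigr)^+-B+M(d).$$
The transmissions of slot $t$ decrease $P$ by $R_d(t)$ and do not increase $Q$. Adding the same arrivals to both schedules changes neither. In a high slot $z_q\ge\min\{z_q^\circ,d\}$, and in a low slot $z_q\le\min\{z_q^\circ,d\}$. Truncation at $d$ is monotone and does not increase distances, so
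$$P(t+1)\le P(t)-R_d(t)\ \text{ if $t+1$ is high},\qquad Q(t+1)\le Q(t)\ \text{ if $t+1$ is low}.$$

Let $\Phi(t)=P(t)$ in high slots and $\Phi(t)=Q(t)$ in low slots. To pass from one to the other, use
$$Q(t)-P(t)=\bigl(Z(t)-B\bigr)+\bigl(M(d)-X^d(t)\bigr).$$
The first term is never positive. By Lemma~\ref{lem:level}(ii), it is zero when $t$ is low and $t+1$ is high. Let $I_d(t)$ be the indicator that exactly one of $t$ and $t+1$ is high. In all cases,
$$\Phi(t+1)-\Phi(t)\le-R_d(t)\,\one[g(t+1)>d]+I_d(t)\,|X^d(t)-M(d)| .$$
The left side has mean zero, since $\Phi$ is bounded and stationary.

Now sum over $1\le d\le a$ and $0\le t<H$. The sum of the $I_d(t)$ is the total variation of $\min\{g,a+1\}$ on $[0,H]$. This function takes values in $[1,a+1]$ and falls by at most one per slot, so its variation is at most $2H+a$. By stationarity and Lemma~\ref{lem:thr}(iii),
$$\E\sum_{d=1}^aR_d(0)\,\one[g(1)>d]\le(C+2)\,\E\sigma=o(B).$$
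A lost marginal packet of height $b$ that ends in slot $0$ contributes to the left side for every $d$ with $b<d\le\bar g(0)-2$. Thus the expectation in (ii) is at most $o(B)+2T(a)=o(B)$.
\end{proof}

\subsection{Ruling out oscillation}

Let $\mathcal G$ be the set of right-continuous functions $G:\R\to[0,C]$ for which $G(u)+u$ is nondecreasing. With convergence at the continuity points of the limit, $\mathcal G$ is a compact metrizable space, by Helly's selection theorem. Translations act continuously on it.

\begin{lemma}\label{lem:rigid}
Let $G$ be a random element of $\mathcal G$ whose law is invariant under translations. Let $\mu$ be a finite measure on pairs $(\beta,\lambda)$ with $0\le\beta\le\lambda<\infty$, neither of whose marginals has an atom in $(0,\infty)$. Suppose that
\begin{equation}\label{eq:nocross}
\Pr\bigl(G(0)<\beta<G(\lambda)\bigr)=0\qquad\text{for $\mu$-almost all }(\beta,\lambda).
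\end{equation}
Then almost surely $\mu\{\inf G<\beta<\sup G\}=0$.
\end{lemma}

\begin{proof}
The law of $G(0)$ has countably many atoms, so $\Pr(G(0)=\beta)=0$ for $\mu$-almost all pairs with $\beta>0$. For such pairs, \eqref{eq:nocross} says that $G(0)<\beta$ almost surely implies $G(\lambda)<\beta$. These two events have equal probability, so they almost surely coincide.

Call a pair \emph{good} for $G$ if the set $E_\beta=\{u:G(u)<\beta\}$ has period $\lambda$ up to a Lebesgue null set. By stationarity and Fubini's theorem, almost surely $\mu$-almost all pairs with $\beta>0$ are good. Fix such a $G$.

Take two good pairs $(\beta,\lambda)$ and $(\beta',\lambda')$ with $\inf G<\beta\le\beta'<\sup G$. Both periods are positive. By right continuity, $E_\beta$ and the complement of $E_{\beta'}$ have positive measure. For all integers $i,i'$, up to null sets,
$$E_\beta+i\lambda+i'\lambda'=E_\beta+i'\lambda'\subseteq E_{\beta'}+i'\lambda'=E_{\beta'} .$$
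If $\lambda/\lambda'$ were irrational, these shifts would be dense in $\R$. By the Lebesgue density theorem, the translates of $E_\beta$ would then cover almost all of $\R$, a contradiction. So the periods of all good pairs with $\inf G<\beta<\sup G$ are rational multiples of one number. They form a countable subset of $(0,\infty)$, which has measure zero under the second marginal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lqd}}

It suffices to show that along every sequence of systems with $K\to\infty$,
\begin{equation}\label{eq:goal}
\limsup\frac{\OPT_{\rho B}-c\LQD}{n}\le0 .
\end{equation}
Indeed, the case $\rho=1$ then gives $n\le2\LQD$ eventually, which turns the additive error into a multiplicative one. Pass to a subsequence, indexed by $j$, along which the upper limit is a limit. Fix integers $C,\tau\ge1$ and a number $c'>c$.

\paragraph{Scaling limit.}
Define $G_j\in\mathcal G$ by $G_j(t/H)=\bar g(t)/H$ for integers $t$ and by linear interpolation in between. Let $\mu_j$ put mass $Hr(b,\ell)/B$ at $(b/H,\ell/H)$. Its total mass is $HT(a)/B=O(1)$. Along a further subsequence, $G_j$ converges in law to some $G$, and $\mu_j$ converges weakly to a measure $\mu$ on the compact space $[0,C]\times[0,\infty]$.

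The law of $G$ is invariant under translations. By Lemma~\ref{lem:level}(iii), almost surely $G(u)>0$ for almost all $u$. By Lemma~\ref{lem:marginal}, $\mu$ is carried by pairs with $\beta\le\lambda<\infty$, and its second marginal has a density $O(1/\lambda)$ on $(0,\infty)$. Since $T$ is concave, its first marginal has a nonincreasing density on $(0,C]$.

Let $\nu_j$ be the random measure with mass $1/B$ at $(e/H,b/H,\ell/H)$ for every marginal packet with end $e$, height $b$, and lifetime $\ell$. At most one marginal packet ends at a given port in a given slot. So by \eqref{eq:var}, the integral against $\nu_j$ of a nonnegative continuous function with compact support has variance $o(1)$. Hence $\nu_j$ converges vaguely, in probability, to $\nu=du\times\mu$. Finally, put
$$\Lambda_j=\frac1{BH}\sum\bigl(\bar g(e)-b\bigr)^+,$$
where the sum is over the lost marginal packets that end in slots $1,\ldots,\tau H$. By Lemma~\ref{lem:lost}(ii), $\E\Lambda_j\to0$.

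By the Skorokhod representation theorem~\cite{Kal02}, we may realize all systems on one probability space so that $(G_j,\nu_j,\Lambda_j)\to(G,\nu,0)$ almost surely. Monotonicity gives $G_j(u_j)\to G(u)$ whenever $u_j\to u$ and $G$ is continuous at $u$. For $\nu$-almost all $(u,\beta,\lambda)$, both $u$ and $u-\lambda$ are continuity points. The extended continuous mapping theorem~\cite{Kal02} therefore gives, for every continuous $f$ on $[0,C]^3$,
\begin{equation}\label{eq:conv}
\int_{0<u\le\tau}f\bigl(G_j(u-\lambda),G_j(u),\beta\bigr)\,d\nu_j\ \longrightarrow\ \int_{0<u\le\tau}f\bigl(G(u-\lambda),G(u),\beta\bigr)\,d\nu .
\end{equation}

\paragraph{Two cases.}
Apply \eqref{eq:conv} to $f(y,y',\beta)=(\beta-y)^+(y'-\beta)^+$. By Lemma~\ref{lem:lost}(i), only lost packets contribute to the left side, so it is at most $C\Lambda_j$. The right side is therefore zero almost surely. Taking expectations and using stationarity gives \eqref{eq:nocross}, so Lemma~\ref{lem:rigid} applies.

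If $G$ is not constant, the density of the first marginal of $\mu$ thus vanishes on $(\inf G,\sup G)$. Being nonincreasing, it vanishes on all of $(\inf G,C]$. Since $G>0$ almost everywhere, almost surely one of the following holds:
\begin{enumerate}[(A)]
\item $G$ is a constant in $(0,C)$;
\item $\mu\{\beta\ge G(u)\}=0$ for almost all $u$ (this includes the case $G\equiv C$).
\end{enumerate}
Let $W$, $V$, and $U$ count the transmissions of $z$, $o$, and $x^a$ in slots $1,\ldots,\tau H$. Put $\delta=\rho+\rho\tau/(2C)$. By \eqref{eq:high} applied to $x^a$, we always have
\begin{equation}\label{eq:VU}
V\le U+\delta B .
\end{equation}
We claim that in both cases $\limsup_j(V-c'W)/B\le\delta$.

\paragraph{Case (A).}
The limit is continuous, so $G_j\to G$ uniformly on compact sets. Let $b+1$ and $b'$ be the least and the greatest value of $g$ in slots $1,\ldots,\tau H+1$. Then $b\to\infty$ and $p:=b'-b=o(b)$.

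The level cannot fall $p$ times in a row in this window. By Lemma~\ref{lem:level}(ii), any $p$ consecutive slots of $[1,\tau H]$ include one with $Z(t)=B$. By Lemma~\ref{lem:level}(i), a nonempty queue of $z$ shrinks by at most two per slot. So for $t\ge p$, the free memory $B-Z(t)$ is at most twice the number of transmissions in the preceding $p-1$ slots. Hence
$$\sum_{t=1}^{\tau H}\bigl(B-Z(t)\bigr)\le pB+2pW .$$
Now \eqref{eq:const} gives $V\le(c+o(1))W+(\rho+o(1))B$, which proves the claim.

\paragraph{Case (B).}
The difference $U-W$ is at most the number of lost marginal packets that end in the window. For $\theta>0$ and $y\ge0$ we have $1\le y/\theta+(1-y/\theta)^+$. Therefore
$$\frac{U-W}B\le\frac{\Lambda_j}\theta+\int_{0<u\le\tau}\Bigl(1-\frac{(G_j(u)-\beta)^+}{\theta}\Bigr)^+d\nu_j .$$
Let $j\to\infty$, using \eqref{eq:conv}, and then let $\theta\to0$. The right side tends to $\int_0^\tau\mu\{\beta\ge G(u)\}\,du=0$. Together with \eqref{eq:VU}, this proves the claim.

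\paragraph{Taking expectations.}
We have shown that $\bigl((V-c'W)/B-\delta\bigr)^+\to0$ almost surely. By \eqref{eq:VU} this variable is at most $U/B$, which is bounded in $L^2$ by \eqref{eq:var}. So its expectation tends to zero as well. Since $\E V=\tau H\OPT_{\rho B}$, $\E W=\tau H\LQD$, and $\LQD\le n$, the left side of \eqref{eq:goal} is at most
$$(c'-c)+\frac\rho\tau+\frac\rho{2C}.$$
The parameters $c'$, $\tau$, and $C$ were arbitrary, so \eqref{eq:goal} holds. \qed

\section{Upper bound without push-out}\label{sec:tail}

The \emph{static threshold policy} with parameter $b$ accepts a packet if its queue has fewer than $b$ packets and the buffer is not full. It never removes an accepted packet.

\begin{theorem}\label{thm:tail}
For all $\rho,\eps>0$ there is a $K$ such that in every $K$-large system, the inequality $\OPT_{\rho B}\le(\sqrt{1+\rho}+\eps)\ALG$ holds for each of the following algorithms:
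\begin{enumerate}[(i)]
\item the static threshold policy with a suitable parameter, which depends on the system;
\item a randomized online policy without push-out that depends only on $N$ and $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Again consider a sequence of systems with $K\to\infty$. Fix $C$ and $0<\theta\le1/2$, and let $b\le a$ be the largest integer with $M(b)\le(1-\theta)B$. Lemma~\ref{lem:thr} gives $M(d)\le10nd$ for $d\le H$. So eventually $\lfloor H/25\rfloor\le b\le B$ and $B/b\le26n$.

We apply Lemma~\ref{lem:const} to threshold queues, take expectations, and let $m\to\infty$. If $b=a$, then \eqref{eq:high} gives $\OPT_{\rho B}\le T(b)+\rho n/(2C)$. Otherwise $B-M(b+1)<\theta B$, and \eqref{eq:const} applied to $x^{b+1}$ gives
$$\OPT_{\rho B}\le T(b+1)+\frac{c-1}b\bigl((b+1)T(b+1)+\theta B\bigr).$$
By concavity $T(b+1)\le(1+1/b)T(b)$. So in both cases
\begin{equation}\label{eq:static}
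\OPT_{\rho B}\le cT(b)+\Bigl(\frac\rho{2C}+26c\theta+o(1)\Bigr)n .
\end{equation}

Let $y$ be the schedule of the static threshold policy. Then $y\le x^b$, and the deficit $X^b-Y$ is initially at most $NB$. Each transmission made by $x^b$ but not by $y$ reduces the deficit by one. The deficit can grow only in a slot with $X^b(t)>B$, and then by at most the number of packets that $x^b$ accepts.

The number of packets that $x^b$ accepts in slots $1,\ldots,H$ has $L^2$ norm $O(B)$, by \eqref{eq:var}. The probability that $X^b$ exceeds $B$ in these slots is at most $\Pr(\sigma>\theta B)=o(1)$. By the Cauchy--Schwarz inequality and stationarity, the expected growth of the deficit is $o(B)/H=o(n)$ per slot. Hence, uniformly in $m$, the policy makes at least
\begin{equation}\label{eq:finite}
m\bigl(T(b)-o(n)\bigr)-NB
\end{equation}
transmissions in expectation during its first $m$ slots. Its throughput is thus at least $T(b)-o(n)$.

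For (ii), divide time into epochs of $m+B$ slots, where $m=2NB$. In the first $m$ slots of an epoch, run one of the thresholds $1,\ldots,B$. In the last $B$ slots, accept nothing, so that the buffer empties. The reward of a threshold is the number of packets it would send in the first $m$ slots; it can be computed after the epoch. Choose thresholds by exponential weights. For every sequence of bounded rewards, this rule earns in expectation the total reward of the best fixed choice over $i$ epochs, up to an additive $O(\sqrt i)$~\cite{CBL06}. By \eqref{eq:finite} and $T(b)\le N$, the throughput is at least $T(b)-o(n)-2NB/m=T(b)-o(n)$.

The choice of $b$ does not depend on $\rho$. For large $C$ and small $\theta$, inequality \eqref{eq:static} with $\rho=1$ shows that both throughputs are eventually at least $n/2$. Then \eqref{eq:static} with the given $\rho$ proves the theorem.
\end{proof}

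\section{General lower bound on online algorithms}\label{sec:lower}

The adversary of~\cite{BDGN19} watches the algorithm and stops the traffic of its shortest live queue. Stopping queues independently at random turns out to be just as effective.

\begin{theorem}\label{thm:lower}
For all $\rho,\eps,K>0$ there is a $K$-large system with independent and identically distributed ports in which every online algorithm, even one that is randomized and knows the distribution, satisfies $\OPT_{\rho B}\ge(\sqrt{1+\rho}-\eps)\ALG$.
\end{theorem}

\begin{proof}
Let $B\to\infty$, and put $L=\lceil\sqrt{2B/\rho}\,\rceil$, $F=\lceil(1+\rho)B\rceil$, and $N=L+F$. A port receives $F$ packets in each slot in which it is \emph{live}. After each live slot it \emph{dies} with probability $1/L$. It then receives nothing for $F$ slots and becomes live again. The ports are independent stationary copies of this Markov chain. On average, $L$ ports are live and one port dies in each slot.

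Fix an online algorithm with schedule $x$. For a death of port $q$ in slot $t\le m$, let $\xi\le x_q(t)$ be the number of packets that the port sends during the following silent period. Sums of $\xi$ below range over these deaths, whose expected number is $m$. Put $\bar\xi=\E\sum\xi/m$. The expected number of transmissions in slots $1,\ldots,m$ is at most $m(L+\bar\xi)$.

Whether a live port dies is independent of its current queue length. So the expected sum of queue lengths over live ports in slots $1,\ldots,m$ is $L$ times the expected sum over deaths, which is at least $m\bar\xi$. The queue lengths in a silent period add up to at least $\xi^2/2$, and $\E\sum\xi^2\ge m\bar\xi^2$ by the Cauchy--Schwarz inequality. Hence
$$m\Bigl(L\bar\xi+\frac{\bar\xi^2}2\Bigr)\le(m+F)B .$$
Letting $m\to\infty$, we obtain
$$\ALG\le\sqrt{L^2+2B}=(1+o(1))\sqrt{2B/\rho}\,\sqrt{1+\rho}.$$
Without the term $L\bar\xi$ the argument applies to clairvoyant schedules too, and gives $n\le L+\sqrt{2B}$.

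Now let $S\in\{B,\rho B\}$, fix $0<\theta<1$, and put $D=\lfloor(1-\theta)\sqrt{2S}\rfloor$. Consider the clairvoyant schedule that accepts $D$ packets in the last slot of every live period and one packet in every other live slot. It accepts $L-1+D$ packets per slot on average. Its mean occupancy is $L-1+D(D+1)/2$, which is at most $(1-\theta)S$ for large $B$.

To make it fit in $S$, accept nothing in the slots where its occupancy would have exceeded $S$. This affects port $q$ only if the other ports would have held more than $S-D$ packets. That event is independent of $A_q$, and by \eqref{eq:var} its probability is $O(D/S)=o(1)$. Since $\theta$ is arbitrary,
$$\OPT_S\ge(1-o(1))\bigl(L+\sqrt{2S}\bigr).$$
For $S=B$ this shows that $n=\Theta(\sqrt B)$, so the system is eventually $K$-large. For $S=\rho B$ it gives $\OPT_{\rho B}\ge(1-o(1))\sqrt{2B/\rho}\,(1+\rho)$. Dividing by the bound on $\ALG$ completes the proof.
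\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined the cost of online buffer management for stationary traffic with synchronization at most $k$, in the regime $k\ll n\ll B$. In this regime:
\begin{itemize}
\item the best possible ratio to the clairvoyant throughput tends to $\sqrt2$, and to $\sqrt{1+\rho}$ against $\rho$ times as much memory;
\item LQD attains this ratio with no knowledge of the traffic;
\item the same ratio can be attained without push-out.
\end{itemize}
Thus a stationary input with $B/n\to\infty$ can keep LQD a fixed amount above $\sqrt2$ only if some port depends on $\Omega(n)$ ports.

Our proof for LQD uses compactness and gives no explicit value of $K$. It would be interesting to find the rate of convergence, and to decide whether $\sqrt2$ bounds the ratio of LQD for independent stationary ports at every $N$ and $B$. The exact ratio against an adversary who may synchronize all ports remains open.

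\end{document}
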